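# Real Modes Make the Least-Squares Inverse Quadratic Eigenvalue Problem Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu and Sun update a symmetric quadratic pencil of order $n$ to the nearest one that has semidefinite mass and stiffness and reproduces $k\le n$ measured eigenpairs. They assume that the real eigenvector matrix has full column rank. Noisy measurements of underdamped real modes satisfy this assumption, but the true modes do not. We show that, given two or more such modes with distinct eigenvalues, the update is inconsistent. Even if the initial model is exact, arbitrarily small noise can come arbitrarily close to erasing the measured modes.

We then determine the zero-noise limit of the error, up to constants, when the initial model is exact, its mass is the identity, the measured eigenvalues lie in a fixed compact set off the real axis, and the noise in the imaginary parts of the modes is isotropic Gaussian. With high probability as $k\to\infty$, uniformly in $n\ge k$, the update retains a fraction of order $(n-k+\sqrt n)/n$ of the modal mass.

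## Outline

- Introduction
- Main problem
- Our approach
- Main results
- An example

## 1. Introduction

Suppose that a model $(M,C,K)$ with $M,K\succ0$ is correct, and that some of its eigenpairs are measured with error $\varepsilon$. How far must the model move to reproduce the measurements?

Assume first that the eigenvalues are distinct and that the true real eigenvector matrix $X$ has full column rank. Then the answer is $O(\varepsilon)$. Indeed, the dimension formula of [Bai, Chu and Sun'07] shows that the constraint operator is onto, so its kernel varies smoothly with the data.

An undamped or classically damped structure, however, has real mode shapes [Caughey and O'Kelly'65]. For its underdamped modes, half of the columns of $X$ vanish. Noise restores the rank. The measured problem is then strictly feasible, and the dual Newton method of Bai, Chu and Sun applies. We ask what its solution tends to as the noise vanishes.

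- Theorem 1 treats any two or more real modes with distinct nonreal eigenvalues. For almost every noise direction, no method that matches the data exactly recovers the true model. For suitable directions the least-squares update all but erases the measured modes.
- Theorem 2 gives lower bounds for all exact-matching methods in the Gaussian setting of Section 2. If damping and stiffness stay bounded relative to the mass, the best limiting condition number of the mass has order $n/(n-k+\sqrt n)$.
- Theorem 3 gives matching upper and lower bounds for the least-squares update in the same setting, and the exact leading constant when $k=o(n)$. At $k=n$, only a fraction of order $n^{-1/2}$ of the modal mass survives.

Thus the existence and convergence theory cannot be supplemented by a stability estimate that is uniform over the data it admits.

**Earlier work.** Solvability for full-rank data is due to [Chu, Kuo and Lin'04]. A complete set of complex modes must satisfy a compatibility condition, called properness [Balmès'97; see also Lancaster and Prells'05]. The effect of noise on identified damping matrices is studied in [Adhikari and Woodhouse'02]. It is classical that least-squares solutions can jump when a rank drops [Stewart'69]. Lemma 1 below follows from the classical orthogonality relations, and its limiting form is implicit in Rayleigh's first-order formula for lightly damped modes. Our contribution is to identify the limiting semidefinite problem and to prove sharp bounds for it. We know of no earlier bounds of this kind.

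## 2. Main Problem

Write $Q=(M,C,K)$, and let
$$\Omega_0=(\mathcal S^n)^3,\qquad \Omega=\{Q\in\Omega_0: M\succeq0,\ K\succeq0\},$$
$$\|Q\|^2=c_1\|M\|_F^2+c_2\|C\|_F^2+\|K\|_F^2,\qquad c_1,c_2>0 .$$
The metric projection onto a closed convex set $\mathcal D$ is $\Pi_{\mathcal D}$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{S_4}$ is the Schatten 4-norm. We put $\operatorname{sym}A=A+A^T$, and $\operatorname{Off}A$ is $A$ with its diagonal set to zero.

Throughout, $p\ge2$ and $k=2p\le n$. The data are distinct numbers $\lambda_j=\alpha_j+\mathrm i\beta_j$ with $\beta_j>0$ and vectors $z_j\in\mathbb C^n$, for $1\le j\le p$. Given an analytic model $Q_a$, the inverse quadratic eigenvalue problem (IQEP) is
$$\min\ \tfrac12\|Q-Q_a\|^2\quad\text{s.t.}\quad(\lambda_j^2M+\lambda_jC+K)z_j=0\ \ (1\le j\le p),\quad Q\in\Omega. \tag{1}$$
In real form the equations read $MX\Lambda^2+CX\Lambda+KX=0$, where $X=[\operatorname{Re}z_1,\operatorname{Im}z_1,\dots,\operatorname{Re}z_p,\operatorname{Im}z_p]$. We call the data *admissible* if $\operatorname{rank}X=k$.

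**Real modes.** Fix $V=[v_1,\dots,v_p]\in\mathbb R^{n\times p}$ of rank $p$. Put
$$a_j=-2\alpha_j,\qquad b_j=|\lambda_j|^2,\qquad w_j=c_1+c_2a_j^2+b_j^2 .$$
For a vector $d$, let $D_d=\operatorname{diag}(d)$. Since $\lambda_j^2=-a_j\lambda_j-b_j$ and $\lambda_j\notin\mathbb R$, a triple satisfies the eigenvalue equations for the pairs $(\lambda_j,v_j)$ exactly when
$$CV=MVD_a,\qquad KV=MVD_b. \tag{2}$$
The triples in which these modes have been erased form the subspace
$$\mathcal N=\{Q: MV=CV=KV=0\}.$$
We write $Q_c=\Pi_{\mathcal N\cap\Omega}(Q_a)$.

**Noise.** For $\varepsilon>0$ the measured data are $\lambda_j(\varepsilon)$ and
$$z_j(\varepsilon)=x_j(\varepsilon)+\mathrm i\varepsilon g_j ,$$
where $x_j(\varepsilon)$ and $g_j$ are real. We assume only that $\lambda_j(\varepsilon)\to\lambda_j$ and $V_\varepsilon:=[x_1(\varepsilon),\dots,x_p(\varepsilon)]\to V$ as $\varepsilon\to0$.

Call $G=[g_1,\dots,g_p]$ *regular* if $[V,G]$ has rank $2p$. Almost every $G$ is regular, and then the data are admissible for small $\varepsilon$. Let $\mathcal L_\varepsilon\subset\Omega_0$ be the subspace of triples that match the measured data. The solution of (1) is $Q(\varepsilon)=\Pi_{\mathcal L_\varepsilon\cap\Omega}(Q_a)$.

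**The Gaussian setting.** For the quantitative results we fix $\kappa\ge1$ and assume:

- $Q_a$ equals the true model $Q_0=(I,C_0,K_0)\in\Omega$, which satisfies (2) with unit vectors $v_j$;
- $\beta_j\ge1/\kappa$, $|\lambda_j|\le\kappa$, and $c_1,c_2\in[1/\kappa,\kappa]$;
- $G$ has independent $N(0,1)$ entries.

Any positive definite mass becomes $I$ after a congruence; the norm and the noise then refer to the mass-normalized coordinates. No lower bound on the eigenvalue gaps is assumed.

Put
$$t=n-k,\qquad s=n-k+\sqrt n .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\kappa$. "With high probability" (w.h.p.) means with probability tending to 1 as $k\to\infty$, uniformly in $n\ge k$ and in the model.

## 3. Our Approach

We first find the problem to which (1) converges. We then bound the modal masses of its feasible points from above, and construct feasible points that attain the bound up to a constant.

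### 3.1 The limiting problem

Define a linear map on $\Omega_0$ by
$$\Psi_\varepsilon(Q)=\operatorname{Off}\Big(\operatorname{sym}(D_\beta V_\varepsilon^TMG)+\varepsilon\,G^TCG+\varepsilon\operatorname{sym}(D_\alpha G^TMG)\Big),$$
with $\alpha,\beta$ taken from $\lambda_j(\varepsilon)$. Its limit is $\Psi_0(Q)=\operatorname{Off}\operatorname{sym}(D_\beta V^TMG)$.

**Lemma 1.** *For small $\varepsilon>0$, and more generally whenever the $\lambda_j(\varepsilon)$ are distinct and lie in the upper half-plane, $\Psi_\varepsilon$ vanishes on $\mathcal L_\varepsilon$.*

*Proof.* Drop the argument $\varepsilon$, write $z_j=x_j+\mathrm iy_j$, and let $i\ne j$. The polynomial $z_i^T(\lambda^2M+\lambda C+K)z_j$ vanishes at $\lambda_i$ and $\lambda_j$. Taking the divided difference gives
$$z_i^T((\lambda_i+\lambda_j)M+C)z_j=0 .$$
The same holds with $(\bar\lambda_j,\bar z_j)$ in place of $(\lambda_j,z_j)$. With $N=C+(\alpha_i+\alpha_j)M$, the real parts of these two relations are
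$$x_i^TNx_j-y_i^TNy_j-(\beta_i+\beta_j)(y_i^TMx_j+x_i^TMy_j)=0,$$
$$x_i^TNx_j+y_i^TNy_j-(\beta_i-\beta_j)(y_i^TMx_j-x_i^TMy_j)=0 .$$
Subtracting gives $\beta_ix_i^TMy_j+\beta_jy_i^TMx_j+y_i^TNy_j=0$. Substitute $y_j=\varepsilon g_j$ and divide by $\varepsilon$. ∎

The direction of the noise therefore leaves a constraint behind when its size tends to zero. Let
$$\mathcal L(G)=\{Q\in\Omega_0:\ Q\text{ satisfies (2) and }\Psi_0(Q)=0\}.$$
This subspace contains $\mathcal N$.

**Proposition 1.** *Let $G$ be regular and let $\varepsilon\to0$. Every cluster point of a family $Q_\varepsilon\in\mathcal L_\varepsilon$ lies in $\mathcal L(G)$. Every point of $\mathcal L(G)\cap\Omega$ is the limit of a family $Q_\varepsilon\in\mathcal L_\varepsilon\cap\Omega$. Moreover,*
$$Q(\varepsilon)\longrightarrow\bar Q:=\Pi_{\mathcal L(G)\cap\Omega}(Q_a).$$

*Proof.* The first assertion follows by taking limits in the eigenvalue equations and in Lemma 1.

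Next we compute the codimension of $\mathcal L(G)$. Use a basis of $\mathbb R^n$ that starts with the columns of $V$ and $G$. Given $M$, symmetric solutions $C,K$ of (2) exist exactly when $V^TMV$ commutes with $D_a$ and $D_b$. The pairs $(a_j,b_j)$ are distinct, so this means that $V^TMV$ is diagonal, which is $\binom p2$ conditions.

The equation $\Psi_0=0$ puts $\binom p2$ further independent conditions on the block $V^TMG$. For each such $M$, each of $C$ and $K$ ranges over an affine space of codimension $np-\binom p2$. Hence $\mathcal L(G)$ has codimension $2np$.

The space $\mathcal L_\varepsilon$ is defined by $2np$ real equations. Any subsequential limit of these spaces thus has dimension at least $\dim\mathcal L(G)$, and it lies in $\mathcal L(G)$. By compactness of the Grassmannians, $\mathcal L_\varepsilon\to\mathcal L(G)$.

In the chosen basis, the forms $(I,\ D_a\oplus0,\ D_b\oplus I)$ give a point of $\mathcal L(G)\cap\operatorname{int}\Omega$. So this set is dense in $\mathcal L(G)\cap\Omega$. The projection of any of its points onto $\mathcal L_\varepsilon$ converges to that point and eventually lies in $\Omega$. This proves the second assertion.

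Finally, $\|Q(\varepsilon)\|\le\|Q_a\|$. By the first two assertions, each cluster point of $Q(\varepsilon)$ is a point of $\mathcal L(G)\cap\Omega$ nearest to $Q_a$. There is only one such point. ∎

### 3.2 Random matrix estimates

We use standard Gaussian norm bounds, concentration inequalities and symmetrization [Ledoux and Talagrand'91, Vershynin'18], together with two cited results.

**Fact A** ([Wei'17, Corollary 1.12], building on [Szarek'91] and [Rudelson and Vershynin'09]). *Let $\sigma_1\le\dots\le\sigma_p$ be the singular values of a $(p+t)\times p$ standard Gaussian matrix. For each $i$, we have $\sigma_i\asymp(t+i)/\sqrt{p+t}$ with probability at least $1-e^{-\gamma(t+i)}$. All constants, including $\gamma>0$, are absolute.*

**Fact B** (a case of the smallest singular value bound in [Bandeira, Boedihardjo and van Handel'23, Section 3]). *Let $L_1,\dots,L_p$ be fixed matrices with $N\ge p$ rows, and let $h_j$ be independent standard Gaussian vectors. Put*
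$$\tau=\Big\|\sum_jL_jL_j^T\Big\|_2^{1/2},\qquad v=\max_j\|L_j\|_2,\qquad\sigma=\max\{\tau,\ \max_j\|L_j\|_F\}.$$
*With probability at least $1-1/N$,*
$$\sigma_{\min}[L_1h_1,\dots,L_ph_p]\ \ge\ \min_j\|L_j\|_F-\tau-O\big((v\sigma)^{1/2}(\log N)^{3/4}\big),$$
*where the implied constant is absolute.*

A *Haar frame* is a uniformly distributed matrix with orthonormal columns. It can be written as $\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian.

The constraint $\Psi_0=0$ leaves a diagonal matrix free. The next two lemmas show that this freedom matters on random subspaces of dimension up to about $\sqrt p$, and not beyond. This is the source of the term $\sqrt n$ in $s$.

**Lemma 2.** *There is an absolute constant $A_0\ge1$ with the following property. Let $r$ be even, with $A_0\sqrt p\le r\le p/16$. Let $U$ be a $p\times r$ Haar frame and $H$ an independent $p\times r$ standard Gaussian matrix. Then w.h.p., for all $\mu,d\in\mathbb R^p$,*
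$$\|U^TD_dU\|_F^2\le\frac{8r}p\|d\|^2, \tag{3}$$
$$\|\operatorname{sym}(U^TD_\mu H)-U^TD_dU\|_F\ge\frac r{4\sqrt p}\|\mu\|. \tag{4}$$

*Proof.* Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ and split $\Gamma=[\Gamma',\Gamma'']$ into two blocks of $r/2$ columns. W.h.p. the singular values of $\Gamma$ lie in $[\sqrt p/2,2\sqrt p]$, and all rows $\xi_j',\xi_j''$ of the two blocks have squared norm in $[r/4,r]$. The rows $u_j$ of $U$ then satisfy
$$\frac r{8p}\le\|u_j\|^2\le\frac{8r}p,\qquad\sum_i(u_i^Tu_j)^2=\|u_j\|^2 .$$
Hence $\|U^TD_dU\|_F^2=\sum_{i,j}d_id_j(u_i^Tu_j)^2\le\sum_jd_j^2\|u_j\|^2$, which gives (3).

The map $d\mapsto\Gamma'^TD_d\Gamma''$ has columns $\xi_j'\otimes\xi_j''$. Condition on $\Gamma'$ and apply Fact B with $L_j=\xi_j'\otimes I_{r/2}$. Here $r/\sqrt8\le\|L_j\|_F\le r$, $v\le\sqrt r$ and $\tau\le2\sqrt p$. For large $A_0$, the smallest singular value is w.h.p. at least $r/4$. Therefore the map $\mathcal T d=U^TD_dU$ satisfies
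$$\|\mathcal Td\|_F\ge\frac{\|\Gamma^TD_d\Gamma\|_F}{4p}\ge\frac r{16p}\|d\|. \tag{5}$$

Let $P$ be the orthogonal projection of $\mathbb R^{r\times r}$ onto the range of $\mathcal T$. Now define $L_jh=u_jh^T+hu_j^T$. We have $(\mathcal T^*L_jh)_i=2(u_i^Tu_j)(u_i^Th)$, so
$$\|\mathcal T^*L_j\|_F^2=4\sum_i(u_i^Tu_j)^2\|u_i\|^2\le4(8r/p)^2 .$$
By (5), $\|PL_j\|_F\le(16p/r)\|\mathcal T^*L_j\|_F\le256$. Also
$$\|L_j\|_F^2=2(r+1)\|u_j\|^2,\qquad\|L_j\|_2\le2\|u_j\|,\qquad\sum_j\|L_j^*S\|^2=\|S+S^T\|_F^2\le4\|S\|_F^2 .$$

Condition on $U$ and apply Fact B to the operators $(I-P)L_j$ and the rows $h_j$ of $H$. W.h.p. the map $\mu\mapsto(I-P)\operatorname{sym}(U^TD_\mu H)$ has smallest singular value at least
$$\frac r{2\sqrt p}-256-2-O\Big(\frac{(r\log r)^{3/4}}{\sqrt p}\Big).$$
This exceeds $r/(4\sqrt p)$ when $A_0$ and $p$ are large. Since $I-P$ annihilates $U^TD_dU$, (4) follows. ∎

Estimates like (5) also occur in ellipsoid fitting [Bandeira, Maillard, Mendelson and Paquette'23]. The next proof uses the small-ball method of [Koltchinskii and Mendelson'15].

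**Lemma 3.** *There is an absolute constant $\eta_0\in(0,1)$ with the following property. Let $U$ be a $p\times r$ Haar frame with $r=\lfloor\eta_0\sqrt p\rfloor$. Then w.h.p., for every $S_0\in\mathcal S^r$, there is a diagonal $D$ with*
$$U^TDU=S_0,\qquad\operatorname{tr}D=0,\qquad\|D\|_2\lesssim\|S_0\|_F .$$

*Proof.* Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$, and let $\xi_j$ be the rows of $\Gamma$. The functions $f(\xi)=\xi^TS\xi+\tau$, with $S\in\mathcal S^r$ and $\tau\in\mathbb R$, form a space of dimension $\nu\le\eta_0^2p$ for large $p$. Under the Gaussian measure, $\|f\|_{L^2}\ge\|S\|_F$. By hypercontractivity, $\|f\|_{L^4}\le3\|f\|_{L^2}$.

Let $\phi(x)=\min(|x|,1)$. The Paley–Zygmund inequality gives $\mathbb E\phi(f)\ge1/288$ when $\|f\|_{L^2}=1$. Symmetrization, contraction and expansion in an orthonormal basis give
$$\mathbb E\sup_{\|f\|_{L^2}=1}\Big|\frac1p\sum_j\phi(f(\xi_j))-\mathbb E\phi(f)\Big|\le4\sqrt{\nu/p}\le4\eta_0 .$$
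Take $\eta_0$ small and apply the bounded differences inequality. We obtain an absolute $\gamma>0$ such that w.h.p.
$$\sum_j|\xi_j^TS\xi_j+\tau|\ge\gamma p\|S\|_F\qquad\text{for all }S,\tau .$$

The left side is the support function of the compact convex set
$$\{(\Gamma^TD\Gamma,\operatorname{tr}D):D\text{ diagonal},\ \|D\|_2\le1\}.$$
This set therefore contains every $(S',0)$ with $S'\in\mathcal S^r$ and $\|S'\|_F\le\gamma p$. Apply this, after scaling, to $S'=(\Gamma^T\Gamma)^{1/2}S_0(\Gamma^T\Gamma)^{1/2}$. W.h.p. $\|\Gamma\|_2^2\le4p$, so $\|S'\|_F\le4p\|S_0\|_F$. ∎

### 3.3 An upper bound on the modal masses

For the rest of Section 3 we work in the Gaussian setting. By (2), the $v_j$ are common eigenvectors of $C_0$ and $K_0$ with distinct eigenvalue pairs, so they are orthonormal. After a rotation,
$$V=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad Q_0=(I,\ D_a\oplus C',\ D_b\oplus K'),\qquad Q_c=(0\oplus I,\ 0\oplus C',\ 0\oplus K').$$
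The squared error caused by erasing the measured modes is
$$\Delta^2:=\|Q_0-Q_c\|^2=\sum_jw_j\asymp p .$$

For $Q\in\mathcal L(G)$, partition
$$G=\begin{bmatrix}G_1\\G_2\end{bmatrix},\qquad M=\begin{bmatrix}D_m&M_2\\M_2^T&M_4\end{bmatrix}.$$
Here $G_2$ is $(p+t)\times p$, and $m_j=v_j^TMv_j$ is the $j$th *modal mass*. Its true value is 1. The first $p$ rows of $C$ and $K$ are those of $M$ multiplied on the left by $D_a$ and $D_b$. The constraint $\Psi_0=0$ says that
$$\operatorname{sym}\big(D_\beta D_mG_1+D_\beta M_2G_2\big)\ \text{ is diagonal.} \tag{6}$$

Put $R=\operatorname{sym}(D_\beta G_1)$. Let $G_2=E\Sigma U^T$ be a thin singular value decomposition, with singular values in increasing order and with random signs for the singular vectors. Then $U$ is Haar and independent of $G_1$. Write $U_r,E_r$ for the first $r$ columns. By Fact A and a union bound, w.h.p.
$$\sigma_i\asymp(t+i)/\sqrt n\qquad\text{whenever }t+i\ge\eta_0\sqrt p . \tag{7}$$

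**Proposition 2.** *There is an absolute $\eta_1>0$ such that, if $s\le\eta_1n$, then w.h.p. every $Q\in\mathcal L(G)\cap\Omega$ satisfies*
$$\sum_jm_j\lesssim s\|M\|_2\qquad\text{and}\qquad\sum_jm_j\lesssim s+\sqrt s\,\|M_4-I\|_F .$$

*Proof.* Let $r$ be the least even integer with $r\ge A_0s$. For small $\eta_1$ we have $p\asymp n$ and $A_0\sqrt p\le r\le p/16$. The matrix $H=G_1U_r$ is standard Gaussian and independent of $U_r$, so Lemma 2 applies.

Multiply the matrix in (6) by $U_r^T$ on the left and $U_r$ on the right. By (4),
$$\frac r{4\sqrt p}\|D_\beta m\|\le2\sigma_r\|U_r^TD_\beta M_2E_r\|_F .$$
By (7), $\sigma_r\lesssim r/\sqrt p$. Hence $\|m\|\lesssim\|U_r^TD_\beta M_2E_r\|_F$.

A positive semidefinite block matrix $(B_{ij})_{i,j\le2}$ satisfies $\|B_{12}\|_F^2\le\|B_{11}\|_F\|B_{22}\|_F$. To see this, write $B_{ij}=F_i^TF_j$ and apply Cauchy–Schwarz to $\langle F_1F_1^T,F_2F_2^T\rangle$. Use this inequality for $(D_\beta U_r\oplus E_r)^TM(D_\beta U_r\oplus E_r)$, and then use (3):
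$$\|m\|^2\lesssim\|U_r^TD_\beta^2D_mU_r\|_F\,\|E_r^TM_4E_r\|_F\lesssim\sqrt{r/p}\,\|m\|\,\|E_r^TM_4E_r\|_F .$$
Thus $\sum_jm_j\le\sqrt p\,\|m\|\lesssim\sqrt r\,\|E_r^TM_4E_r\|_F$. The last norm is at most $\sqrt r\|M\|_2$, and also at most $\sqrt r+\|M_4-I\|_F$. Since $r\asymp s$, both bounds follow. ∎

### 3.4 A matching construction

For $Z\in\mathbb R^{(n-p)\times p}$, let
$$F=\begin{bmatrix}I_p\\Z\end{bmatrix},\qquad Q_Z=(FF^T,\ FD_aF^T,\ FD_bF^T)\in\Omega .$$
This triple satisfies (2). By (6), it lies in $\mathcal L(G)$ exactly when
$$R+\operatorname{sym}(D_\beta Z^TG_2)\ \text{ is diagonal.} \tag{8}$$
Separating its leading $p\times p$ blocks from the others gives an orthogonal decomposition
$$Q_Z=(Q_0-Q_c)+Q_Z',\qquad\|Q_Z'\|^2=2\sum_jw_j\|Ze_j\|^2+O(\|Z\|_{S_4}^4). \tag{9}$$

**Proposition 3.** *W.h.p. there is a $Z$ satisfying (8) with*
$$\|Z\|_2^2\lesssim n/s,\qquad\|Z\|_F^2+\|Z\|_{S_4}^4\lesssim p^2/s .$$

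*Proof.* **Step 1: choosing the diagonal.** Put $r_0=\min(p,t)$ if $t\ge\sqrt n$, and $r_0=\lfloor\eta_0\sqrt p\rfloor$ otherwise. In both cases $r_0\to\infty$ with $k$. We claim that w.h.p. there is a diagonal $D$ with
$$\|U_r^T(D-R)U_r\|_2\lesssim\sqrt r\qquad(r_0\le r\le p), \tag{10}$$
and with $U_{r_0}^T(D-R)U_{r_0}=0$ when $t<\sqrt n$.

Given $U$, the matrix $U_r^TD_\beta G_1U_r$ is a matrix of norm at most $\kappa$ times an $r\times r$ standard Gaussian matrix. So $\|U_r^TRU_r\|_2\le6\kappa\sqrt r$, except with probability $e^{-r/2}$. A union bound covers all $r\ge r_0$. If $t\ge\sqrt n$, take $D=0$.

If $t<\sqrt n$, apply Lemma 3 to $U_{r_0}$ and $S_0=U_{r_0}^TRU_{r_0}$. This gives a traceless $D$, depending only on $(U_{r_0},G_1)$, with $\|D\|_2\lesssim r_0\le\sqrt p$.

Condition on $(U_{r_0},G_1)$. For a fixed unit vector $x=(x',x'')\in\mathbb R^{r_0}\times\mathbb R^{r-r_0}$, we can write
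$$U_rx=U_{r_0}x'+\|x''\|\zeta,$$
where $\zeta$ is uniform on the unit sphere orthogonal to the columns of $U_{r_0}$. The quantity $x^TU_r^TDU_rx$ is a $2\|D\|_2$-Lipschitz function of $\zeta$. Since $\operatorname{tr}D=0$, its mean is
$$x'^TS_0x'-\|x''\|^2\frac{\operatorname{tr}S_0}{p-r_0}=O(\sqrt{r_0}).$$
By concentration on the sphere, it deviates from this mean by more than $A\sqrt r$ with probability at most $2e^{-\gamma A^2r}$, where $\gamma=\gamma(\kappa)>0$. Choose $A$ large. A union bound over a $\frac14$-net of size at most $9^r$, and then over $r\ge r_0$, gives $\|U_r^TDU_r\|_2\lesssim\sqrt r$. This proves the claim.

**Step 2: solving the equation.** Let $S=U^T(D-R)U$ and $r_l=\min(2^lr_0,p)$. Partition the indices into $I_0=\{1,\dots,r_0\}$ and the sets $I_l=\{r_{l-1}+1,\dots,r_l\}$, stopping when $r_l=p$. Let $S_-$ be the block lower triangular part of $S$, with the diagonal blocks halved. Put
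$$W=\Sigma^{-1}S_-,\qquad Z=EWU^TD_\beta^{-1}.$$
Then $\operatorname{sym}(D_\beta Z^TG_2)=U(S_-+S_-^T)U^T=D-R$, so (8) holds. It remains to bound the norms of $W$.

**Step 3: the bounds.** By (10), block row $l$ of $S_-$ has spectral norm $O(\sqrt{r_l})$. When $t<\sqrt n$, block row 0 vanishes. In every other case, (7) gives $\sigma_i\gtrsim(s+r_l)/\sqrt n$ for $i\in I_l$. Hence block row $l$ of $W$ satisfies
$$\|W_l\|_2\lesssim\frac{\sqrt{nr_l}}{s+r_l},\qquad\operatorname{rank}W_l\le r_l .$$

If $t\ge p$, there is a single block and $s\asymp n$. Then $\|W\|_2^2\lesssim p/n$, which gives all the bounds.

If $t<p$, then $p\asymp n$ and $r_0\asymp s$. Summing geometric series gives
$$\|W\|_2\lesssim\sum_l\sqrt{n/r_l}\lesssim\sqrt{n/s},\qquad\|W\|_{S_4}\lesssim\sum_l\sqrt n\,r_l^{-1/4}\lesssim\sqrt n\,s^{-1/4}.$$
Finally, $\|W\|_F^2\le\sqrt p\,\|W\|_{S_4}^2\lesssim p^{3/2}s^{-1/2}\lesssim p^2/s$. ∎

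## 4. Main Results

The first theorem does not use the Gaussian setting.

**Theorem 1.** *Let $p\ge2$ and $2p\le n$. Let $V$ be real of rank $p$, and let the $\lambda_j$ be distinct with $\beta_j>0$.*

*(a) Let $Q_0=(M_0,C_0,K_0)$ satisfy (2), with $M_0\succ0$. For almost every $G$, every family $Q_\varepsilon\in\mathcal L_\varepsilon$ with $M_\varepsilon\to M_0$ satisfies*
$$\liminf_{\varepsilon\to0}\ \varepsilon\|C_\varepsilon\|_2>0 .$$
*In particular, no family that matches the data converges to $Q_0$.*

*(b) Let $Q_a$ be arbitrary. Then $\|\bar Q-Q_a\|\le\|Q_c-Q_a\|$ for every regular $G$. This is sharp: there are admissible data converging to $(\lambda_j,v_j)_{j\le p}$ whose IQEP solutions converge to $Q_c$.*

*Proof.* (a) The number $\ell=\beta_1v_1^TM_0g_2+\beta_2g_1^TM_0v_2$ is a nonzero linear function of $G$. So $\ell\ne0$ for almost every $G$. By Lemma 1, $\varepsilon g_1^TC_\varepsilon g_2\to-\ell$.

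(b) The inequality holds because $\mathcal N\subset\mathcal L(G)$. Let $J$ be the $p\times p$ matrix with zero diagonal and all other entries equal to 1. Let $G\to VJ$ through regular matrices. The corresponding points $\bar Q$ are bounded, and each cluster point $Q$ lies in $\mathcal L(VJ)\cap\Omega$.

For such a point, $V^TMV=D_m$ with $m\ge0$. The constraint $\Psi_0=0$ reads
$$\beta_im_i+\beta_jm_j=0\qquad(i\ne j).$$
Thus $m=0$. Since $M\succeq0$, we get $MV=0$, and (2) gives $Q\in\mathcal N$. Also $\|Q-Q_a\|\le\|Q_c-Q_a\|$, so $Q=Q_c$. By Proposition 1, choosing $\varepsilon$ small enough for each $G$ gives the required data. ∎

The second theorem applies to any method that matches the data, whatever its objective function.

**Theorem 2.** *In the Gaussian setting, the following hold w.h.p.*

*(a) There is $\eta=\eta(\kappa)>0$ such that, whenever the measured eigenvalues are distinct and*
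$$\delta:=\max_j|\lambda_j(\varepsilon)-\lambda_j|+\|V_\varepsilon-V\|_2+\varepsilon\sqrt n\,(1+\|C_0\|_2)\le\eta\sqrt{k/n},$$
*every $Q\in\mathcal L_\varepsilon$ satisfies $\|Q-Q_0\|^2\gtrsim(k/n)\Delta^2$.*

*(b) Let $Q_\varepsilon\in\mathcal L_\varepsilon\cap\Omega$ be any family with $M_\varepsilon\succ0$ and with $\|Q_\varepsilon\|/\|M_\varepsilon\|_2$ bounded as $\varepsilon\to0$. Then*
$$\liminf_{\varepsilon\to0}\ \operatorname{cond}_2M_\varepsilon\ \gtrsim\ \frac n{n-k+\sqrt n}.$$
*Some such family has a limiting condition number of this order.*

*Proof.* (a) The entries $R_{ij}$, $i<j$, are independent $N(0,\beta_i^2+\beta_j^2)$ variables. So w.h.p. $\|\operatorname{Off}R\|_F\gtrsim p$ and $\|G\|_2\le3\sqrt n$. For $\delta\le1$, the definition of $\Psi_\varepsilon$ then gives
$$\|\Psi_\varepsilon(Q')\|_F\lesssim\sqrt n\,\|Q'\|\ \text{ for all }Q',\qquad\|\Psi_\varepsilon(Q_0)-\operatorname{Off}R\|_F\lesssim\delta\sqrt{np}.$$
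For small $\eta$, the measured eigenvalues lie in the upper half-plane, and Lemma 1 yields
$$p\lesssim\|\Psi_\varepsilon(Q_0)\|_F=\|\Psi_\varepsilon(Q_0-Q)\|_F\lesssim\sqrt n\,\|Q-Q_0\|.$$
Since $\Delta^2\asymp p$, this proves (a).

(b) The lower bound is trivial if $s>\eta_1n$. Otherwise, scale so that $\|M_\varepsilon\|_2=1$. The family is then bounded. By Propositions 1 and 2, each cluster point satisfies
$$\lambda_{\min}(M)\le\frac1p\sum_jm_j\lesssim\frac sn .$$

For the upper bound, take $Z$ from Proposition 3 and put $\theta=(1+\|Z\|_2^2)^{-1}$. The triple $Q_c+\theta Q_Z$ lies in $\mathcal L(G)\cap\Omega$. Its mass satisfies
$$M=\theta FF^T+(0\oplus I),\qquad M^{-1}=\theta^{-1}(I_p\oplus0)+[-Z,\ I]^T[-Z,\ I].$$
Hence $\|M\|_2\le2$ and $\|M^{-1}\|_2\le2/\theta\lesssim n/s$. By Proposition 1, this triple is a limit of points of $\mathcal L_\varepsilon\cap\Omega$. ∎

We return to the least-squares update and its limit $\bar Q=(\bar M,\bar C,\bar K)$. Define the *loss* and the *mean modal mass* by
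$$\rho=\frac{\|\bar Q-Q_0\|^2}{\Delta^2}\in[0,1],\qquad\bar m=\frac1p\sum_jv_j^T\bar Mv_j .$$
Exact recovery has $\rho=0$ and $\bar m=1$. Complete erasure has $\rho=1$ and $\bar m=0$.

**Theorem 3.** *In the Gaussian setting, w.h.p.*
$$\frac\rho{1-\rho}\ \asymp\ \frac k{n-k+\sqrt n},\qquad\bar m\ \asymp\ \frac{n-k+\sqrt n}n . \tag{11}$$
*If $k\to\infty$ and $k/n\to0$, then, with $o(1)$ tending to zero in probability,*
$$\|\bar Q-Q_0\|^2=(1+o(1))\,\frac2n\sum_{i<j}\frac{\beta_i^2+\beta_j^2}{\beta_i^2/w_i+\beta_j^2/w_j}. \tag{12}$$

*Proof.* Let $m_j$, $\bar M_2$ and $\bar M_4$ refer to $\bar Q$. Put
$$\chi=\langle Q_0-Q_c,\ \bar Q-Q_c\rangle=\sum_jw_jm_j\asymp p\bar m .$$
Since $Q_c$ is feasible, the variational inequality for the projection gives $\|\bar Q-Q_c\|^2\le\chi$. Expanding the square gives
$$(1-\rho)\Delta^2=2\chi-\|\bar Q-Q_c\|^2\in[\chi,2\chi].$$
Hence $1-\rho\asymp\bar m$.

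*Lower bound on the loss.* We have $\|\bar M_4-I\|_F^2\lesssim\|\bar Q-Q_c\|^2\le\chi$. If $s\le\eta_1n$, Proposition 2 gives $\chi\lesssim s+\sqrt{s\chi}$, and so $\chi\lesssim s$. Thus $1-\rho\lesssim s/n$. This bound is trivial when $s>\eta_1n$.

Letting $\varepsilon\to0$ in Theorem 2(a) gives $\rho\gtrsim k/n$. Therefore $\rho/(1-\rho)\gtrsim k/s$.

*Upper bound on the loss.* Take $Z$ from Proposition 3. By (9), $\Xi:=\|Q_Z'\|^2\lesssim p^2/s$. For $\theta\ge0$, the triple $Q_c+\theta Q_Z$ is feasible, and its squared distance from $Q_0$ is $(1-\theta)^2\Delta^2+\theta^2\Xi$. The choice $\theta=\Delta^2/(\Delta^2+\Xi)$ gives
$$\frac\rho{1-\rho}\le\frac\Xi{\Delta^2}\lesssim\frac ks .$$
This proves the first relation in (11). The second follows because $\bar m\asymp1-\rho\asymp s/(s+k)$ and $s+k\asymp n$.

*The exact constant.* Assume $k/n\to0$. Put
$$\omega_{ij}=\frac{\beta_i^2}{w_i}+\frac{\beta_j^2}{w_j},\qquad\mathcal E=\frac2n\sum_{i<j}\frac{R_{ij}^2}{\omega_{ij}} .$$
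By Chebyshev's inequality, $\mathcal E/\mathbb E\mathcal E\to1$ in probability. The mean $\mathbb E\mathcal E\asymp p^2/n$ is the expression in (12). W.h.p. we also have
$$\|G_1\|_2\lesssim\sqrt p,\qquad\|G_2-\sqrt n\,EU^T\|_2\lesssim\sqrt p,\qquad\|\bar Q-Q_0\|\lesssim p/\sqrt n,$$
the last by (11).

Let $Y=\sqrt n\,\bar M_2EU^T$. By (6), for $i\ne j$,
$$\beta_iY_{ij}+\beta_jY_{ji}=-R_{ij}+\epsilon_{ij},\qquad\|(\epsilon_{ij})\|_F\lesssim\sqrt p\,\|\bar Q-Q_0\|=o(p).$$
Keep only the off-diagonal blocks of $\bar Q-Q_0$, and apply Cauchy–Schwarz:
$$\|\bar Q-Q_0\|^2\ge\frac2n\sum_{i<j}(w_iY_{ij}^2+w_jY_{ji}^2)\ge\frac2n\sum_{i<j}\frac{(R_{ij}-\epsilon_{ij})^2}{\omega_{ij}}=(1-o(1))\mathcal E .$$

Conversely, put $Y'_{ij}=-\beta_iR_{ij}/(w_i\omega_{ij})$ for $i\ne j$, and $Y'_{ii}=0$. Let $Z^T=Y'G_2^+$, where $G_2^+$ is the Moore–Penrose inverse. Then (8) holds.

Each triangular half of $Y'$ has independent centered Gaussian entries of bounded variance, so $\|Y'\|_2\lesssim\sqrt p$ w.h.p. Also $\|G_2^+\|_2=(1+o(1))/\sqrt n$. By (9), the feasible triple $Q_c+Q_Z$ has squared distance from $Q_0$ at most
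$$(1+o(1))\frac2n\sum_{i\ne j}w_iY_{ij}'^2+O(p^3/n^2)=(1+o(1))\mathcal E .$$
This proves (12). ∎

**Remark.** If the $w_j$ are equal, (12) says that $\rho\sim k/(2n)$. By (11), the mean modal mass tends to zero exactly when $k/n\to1$.

**Remark.** In Theorems 2(b) and 3, the limit $\varepsilon\to0$ is taken before $k\to\infty$. Theorem 2(a) holds at explicit positive noise levels. All the lower bounds concern exact matching. If the constraints allow a residual as large as that of the true model, then $Q_0$ is feasible again.

## 5. An Example

The smallest case can be checked by hand. Let $n=k=4$, and take the undamped model
$$Q_a=Q_0=\big(I,\ 0,\ \operatorname{diag}(1,4,9,16)\big).$$
Suppose that $\lambda_1=\mathrm i$ and $\lambda_2=2\mathrm i$ are measured exactly, and that the measured modes are
$$z_1=e_1+\mathrm i\varepsilon(e_2+\delta e_3),\qquad z_2=e_2+\mathrm i\varepsilon(e_1+\delta e_4).$$
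These data are admissible for all $\varepsilon,\delta>0$. By Proposition 1, the limit of the update as $\varepsilon\to0$ satisfies
$$M_{11}+2M_{22}=-\delta\,(M_{14}+2M_{23}).$$
For the true model, the left side is 3 and the right side is 0. By the proof of Theorem 1(b), as $\delta\to0$ the limit tends to
$$\big(\operatorname{diag}(0,0,1,1),\ 0,\ \operatorname{diag}(0,0,9,16)\big).$$
The two modes that were measured almost perfectly have disappeared from the model.

## References

- S. Adhikari and J. Woodhouse, Identification of damping: Part 4, error analysis, *J. Sound Vib.* 251 (2002), 491–504.
- Z.-J. Bai, D. Chu and D. Sun, A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure, *SIAM J. Sci. Comput.* 29 (2007), 2531–2561; presented at ICSM, Hong Kong, 2006.
- E. Balmès, New results on the identification of normal modes from experimental complex modes, *Mech. Syst. Signal Process.* 11 (1997).
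- A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* 234 (2023); arXiv:2108.06312.
- A. S. Bandeira, A. Maillard, S. Mendelson and E. Paquette, Fitting an ellipsoid to a quadratic number of random points, arXiv preprint (2023).
- T. K. Caughey and M. E. J. O'Kelly, Classical normal modes in damped linear dynamic systems, *J. Appl. Mech.* 32 (1965).
- M. T. Chu, Y.-C. Kuo and W.-W. Lin, On inverse quadratic eigenvalue problems with partially prescribed eigenstructure, *SIAM J. Matrix Anal. Appl.* 25 (2004).
- V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.* (2015).
- P. Lancaster and U. Prells, Inverse problems for damped vibrating systems, *J. Sound Vib.* 283 (2005).
- M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
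- M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.* 62 (2009).
- G. W. Stewart, On the continuity of the generalized inverse, *SIAM J. Appl. Math.* 17 (1969).
- S. J. Szarek, Condition numbers of random matrices, *J. Complexity* 7 (1991).
- R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
- F. Wei, Upper bound for intermediate singular values of random matrices, *J. Math. Anal. Appl.* 445 (2017); arXiv:1606.03931.
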